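# Width, Depth, and Step-Size Limits of Feature Learning in Depth-μP ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

Limit theorems for residual networks under depth-μP fix the number of gradient steps, although in practice that number grows with the model. We prove a limit theorem that is **uniform in the number of steps**. For smooth nonlinear activations, outputs and feature kernels converge as width and depth tend to infinity at any relative speed. The convergence is simultaneous over all learning-rate schedules, batchings, data sequences and losses within a fixed training budget. Beyond that budget, it persists as long as an explicit scalar recursion has bounded second moments and sub-Gaussian drifts. Consequently, the width, depth and step-size limits commute on a fixed interval of training time, and for small labels the limit describes gradient descent all the way to zero loss. The theorem extends the Neural Feature Dynamics theorem of Yao, Wu and Gao, without its order of limits or its nondegeneracy hypothesis. It also corrects the limit stated there: we show by an exact example that gradient independence is not restored at infinite depth.

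## 1 Introduction

Scaling limits explain why networks of different sizes train alike. The maximal update parameterization (μP) gives an infinite-width limit in which features are learned (Yang & Hu, 2021). Depth-μP adds a factor $L^{-1/2}$ to each residual branch, so that the depth $L$ can grow too (Yang et al., 2024; Bordelon et al., 2024).

For nonlinear ResNets in this scaling, Yao, Wu & Gao (2025, Theorem 1) state that the output after $k$ steps of SGD converges to that of a forward–backward system, which they call Neural Feature Dynamics (NFD). They send the width $n$ to infinity before $L$, and assume that the system has a solution with uniformly positive definite covariances. Zhang & Hayou (2026) prove that the two limits commute when the activation is linear.

In both results $k$ is fixed before the network grows. They therefore do not cover gradient flow, runs whose length grows with the model, or training to convergence. Two obstacles arise when $k$ is unbounded. Trained weights depend on the initialization of every layer, which destroys the martingale structure in depth. Also, backpropagation multiplies by unbounded Gaussian fields, so an ordinary Gronwall argument in training time has no size-independent constant.

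This paper addresses both obstacles. Our contributions are the following.

- **A joint limit that is uniform in the number of steps.** One event of high probability controls every training run within a fixed budget, even a run chosen after seeing the initialization. No relation between width, depth and number of steps is required (Theorem 1).
- **Gradient flow and complete runs.** Width, depth and inverse learning rate may diverge in any order (Corollary 1). For small labels, convergence is uniform over all training time (Corollary 2).
- **The correct limit.** The limit keeps the response terms predicted by Bordelon et al. (2024). NFD omits them, and Theorem 1 and Corollary 1 of Yao, Wu & Gao are false as stated (Proposition 1).

Appendix H discusses related work and the origin of our techniques.

## 2 Preliminaries

**Notation.** On $\mathbb R^n$, put $\langle a,b\rangle=a^\top b/n$, $\|a\|^2=\langle a,a\rangle$, $|a|_\infty=\max_j|a_j|$ and $a\otimes b=ab^\top/n$. Products of vectors are entrywise, and matrices carry the operator norm. For random variables, $\|\cdot\|_2$ and $\|\cdot\|_{\psi_2}$ are the $L^2$ and sub-Gaussian norms. "With high probability" (w.h.p.) means with probability tending to one as $\min(n,L)\to\infty$.

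**Depth-μP ResNets.** We use the model of Yao, Wu & Gao. Fix $T>0$ and put $\tau=T/L$. For an input $\xi\in\mathbb R^d$ with $|\xi|\le1$, which absorbs their factor $d^{-1/2}$, set

$$
\begin{aligned}
h_0&=U\xi,& h_{\ell+1}&=h_\ell+(X_\ell+\tau B_\ell)\phi(h_\ell),\qquad f=\langle v,h_L\rangle,\\
g_L&=v,& g_\ell&=g_{\ell+1}+\phi'(h_\ell)\,(X_\ell+\tau B_\ell)^\top g_{\ell+1}.
\end{aligned}\tag{1}
$$

Here $X_\ell$ is the scaled initial weight matrix, with i.i.d. $\mathcal N(0,\tau/n)$ entries, and $\tau B_\ell$ is its learned increment. Initially $B_\ell=0$, and $U,v$ have i.i.d. standard Gaussian entries. All these arrays are independent. We write $\theta=(U,v,B)$ and $\|\theta\|=\|U\|+\|v\|+\max_\ell\|B_\ell\|$.

**Training schedules.** An SGD step on the original weights, with learning rate $\eta n$ and loss derivative $\chi=\mathcal L'(\cdot,y)$, subtracts from $\theta$ the quantity

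$$
\eta\,\chi(f)\,\big(g_0\xi^\top,\ h_L,\ (g_{\ell+1}\otimes\phi(h_\ell))_\ell\big).\tag{2}
$$

A *schedule* is a finite sequence of *passes* $(\eta_k,\xi_k,\chi_k)$, with $\eta_k\ge0$ and $\chi_k$ Lipschitz, cut into consecutive batches. The passes of a batch use the same parameters, and their updates are added. A pass with $\eta_k=0$ evaluates a test input. We write $f^k_{n,L}$, $h^k_\ell$, $g^k_\ell$ for the output, features and gradients of pass $k$.

A schedule is *$S$-bounded* if $\sum_k\eta_k$, every $|\chi_k(0)|$ and every $\operatorname{Lip}(\chi_k)$ are at most $S$. This does not restrict the number of passes.

**Assumption 1.** *The activation $\phi$ is twice differentiable, $\phi'$ and $\phi''$ are bounded, and $\phi''$ is Lipschitz.*

We assume this throughout. It covers tanh, GELU, SiLU, softplus and the identity.

## 3 Feature Dynamics with Response Terms

We first record the infinite-width dynamics at finite depth. We then show that its response terms survive as $L\to\infty$, and bound them independently of the number of steps.

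### 3.1 The Infinite-Width Recursion

**Definition 1** (Response recursion). *Let $\mathsf u\sim\mathcal N(0,I_d)$ and $\mathsf v\sim\mathcal N(0,1)$. Define scalar random variables, pass by pass, by*

$$
\begin{aligned}
H_0^k&=\mathsf u\cdot\xi_k-\sum_{i<k}\beta_{ki}(\xi_i\cdot\xi_k)G_0^i,& H^k_{\ell+1}&=H^k_\ell+z^k_\ell+\tau\mu^k_\ell,\\
G_L^k&=\mathsf v-\sum_{i<k}\beta_{ki}H_L^i,& G^k_\ell&=G^k_{\ell+1}+\phi'(H^k_\ell)(\tilde z^k_\ell+\tau\tilde\mu^k_\ell),\\
\mu^k_\ell&=\sum_{i<k}(R^{ki}_\ell-\beta_{ki}\Sigma^{ki}_\ell)G^i_{\ell+1},& \tilde\mu^k_\ell&=\sum_{i\le k}(\tilde R^{ki}_\ell-\beta_{ki}\Theta^{ki}_\ell)\phi(H^i_\ell).
\end{aligned}
$$

*The output is $\mathring f_L^k=\mathbb E[G^k_LH^k_L]$. We set $\beta_{ki}=\eta_i\chi_i(\mathring f^i_L)$ if pass $i$ lies in an earlier batch than pass $k$, and $\beta_{ki}=0$ otherwise. The covariances and responses are*

$$
\Sigma^{ki}_\ell=\mathbb E[\phi(H^k_\ell)\phi(H^i_\ell)],\quad \Theta^{ki}_\ell=\mathbb E[G^k_{\ell+1}G^i_{\ell+1}],\quad R^{ki}_\ell=\mathbb E\frac{\partial\phi(H^k_\ell)}{\partial\tilde z^i_\ell},\quad \tilde R^{ki}_\ell=\mathbb E\frac{\partial G^k_{\ell+1}}{\partial z^i_\ell}.
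$$

*Derivatives are taken in the displayed formulas, with all deterministic coefficients held fixed. The vectors $(z^k_\ell)_k$ and $(\tilde z^k_\ell)_k$ are centered Gaussian, with covariances $\tau\Sigma_\ell$ and $\tau\Theta_\ell$. These $2L$ vectors, $\mathsf u$ and $\mathsf v$ are independent.*

For a fixed schedule and depth, the Master Theorem (Lemma 1) gives $f^k_{n,L}\to\mathring f^k_L$ almost surely as $n\to\infty$.

### 3.2 Responses Survive at Infinite Depth

NFD is the continuous-depth form of Definition 1 with $R=\tilde R=0$. Proposition 8 of Yao, Wu & Gao counts the effect of $\tilde z_\ell$ through one preceding layer, which gives a term of order $\tau^2$. However, $\tilde z_\ell$ enters the gradient of every preceding layer. The full term has order $\tau$, like the learning drift.

**Proposition 1.** *Let $\phi$ be the identity. Take one step on a unit input $\xi_0$, with $\beta=\eta_0\chi_0(0)\ne0$. Evaluate at a unit input $\xi_1$, with $\rho=\xi_0\cdot\xi_1\in(0,1)$. These two passes satisfy Assumption 1 of Yao, Wu & Gao, and*

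$$
\lim_{L\to\infty}\lim_{n\to\infty}f^1_{n,L}=-(2+T)e^T\beta\rho .
$$

*Both NFD and the network with independent backward weights give $-2e^T\beta\rho$ instead.*

### 3.3 Tail Bounds for Any Number of Steps

**Definition 2** (Regular class). *A class of schedules is regular if there are $S,A<\infty$ such that every member is $S$-bounded and satisfies*

$$
\|H^k_\ell\|_2,\ \|G^k_\ell\|_2,\ \|\mu^k_\ell\|_{\psi_2},\ \|\tilde\mu^k_\ell\|_{\psi_2}\le A\qquad\text{for all }k,\ \ell\text{ and }L\ge A .
$$

Regularity concerns only the scalar recursion, and it allows singular covariances.

**Proposition 2.** *There are $S_*,C_*>0$, depending only on $T$ and $\phi$, such that for every $S$ the $S$-bounded schedules with*

$$
\sum_k\eta_k\sup_{|f|\le C_*}|\chi_k(f)|\le S_*\tag{3}
$$

*form a regular class. For every $S$ and $K$, so do the $S$-bounded schedules with at most $K$ passes.*

The budget (3) does not shrink with $n$ or $L$, so it does not force lazy training.

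## 4 A Joint Limit That Is Uniform in the Number of Steps

**Theorem 1.** *For every schedule, the limits $\mathring f^k=\lim_{L\to\infty}\mathring f^k_L$ exist. Let $\mathfrak S$ be the class of all $S$-bounded schedules satisfying (3), or any other regular class. Then, for every $\varepsilon>0$, w.h.p.*

$$
\sup_{\text{schedules in }\mathfrak S}\ \max_k\ \big|f^k_{n,L}-\mathring f^k\big|\le\varepsilon .
$$

*The same holds, uniformly in $k,i$ and $t\in[0,1]$, for the kernels $\langle h^k_\ell,h^i_\ell\rangle$ and $\langle g^k_\ell,g^i_\ell\rangle$ at $\ell=\lfloor tL\rfloor$. Their limits are $\lim_L\mathbb E[H^k_\ell H^i_\ell]$ and $\lim_L\mathbb E[G^k_\ell G^i_\ell]$.*

The setting of Yao, Wu & Gao, a single schedule with any learning rate, is the case in which $\mathfrak S$ has one element. Because the supremum lies inside the probability, the theorem also gives a form of hyperparameter transfer. A schedule tuned within $\mathfrak S$ on one large network yields nearly the same predictions on any other.

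The proof compares the network with a *coarse network* built from the same initialization. Fix a power of two $\bar L$, and split the layers into $\bar L$ consecutive blocks $I$ with endpoints $\lfloor iL/\bar L\rfloor$. The coarse network is (1) with one layer per block, with matrix $X_I=\sum_{\ell\in I}X_\ell$ and with $\tau|I|$ in place of $\tau$. Its states $\bar h_s,\bar g_s$ are indexed by block endpoints. We regard its $\bar B$ as constant on each block.

**Proposition 3.** *For each regular class there is $C$ with the following property. Let $\bar L$ be large, run the coarse network on a schedule of the class, and let $(\bar\theta,\bar\xi)$ be the parameters and input of one pass. Then w.h.p., for all $\delta\in[\bar L^{-1/80},1/\log\bar L]$ and all $(\theta,\xi)$ with $\|\theta-\bar\theta\|+|\xi-\bar\xi|\le\delta$,*

$$
\|h_\ell-\bar h_s\|\le C\delta,\qquad \|g_\ell-\bar g_s\|\le C\delta\log(1/\delta),
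$$

*whenever $s$ is an endpoint of a coarse block whose closure contains $\ell$.*

Here $\theta$ may depend on the initialization in any way, and tail bounds are needed only for the coarse network. The modulus $\delta\log(1/\delta)$ satisfies Osgood's condition, so errors stay small over arbitrarily many steps of bounded total size. Compactness then reduces Theorem 1 to finitely many applications of the Master Theorem.

## 5 Gradient Flow and Complete Training Runs

In this section, $f_k(\xi)$ is the network function after $k$ updates with constant learning rate $\eta$.

**Corollary 1** (Three commuting limits). *Run online SGD on i.i.d. data. Suppose $|\mathcal L'(0,y)|$ and the Lipschitz constant of $\mathcal L'(\cdot,y)$ are bounded in $y$. There are $s_*>0$ and a deterministic function $\mathring f$ such that*

$$
\sup_{s\le s_*,\ |\xi|\le1}\big|f_{\lfloor s/\eta\rfloor}(\xi)-\mathring f(s,\xi)\big|\to0\quad\text{in probability as }\min(n,L,1/\eta)\to\infty .
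$$

*Gradient flow on the population loss has the same limit as $\min(n,L)\to\infty$.*

The budget (3) weights each step by the loss derivative. A run whose residuals decay quickly can therefore stay within it forever.

**Corollary 2** (All training time). *Run full-batch gradient descent on $\frac12\sum_{a\le p}(f(\xi_a)-y_a)^2$, with residual vector $r_k$. Suppose the untrained recursion satisfies*

$$
\lambda:=\liminf_{L\to\infty}\lambda_{\min}\big(\mathbb E[H_L(\xi_a)H_L(\xi_b)]\big)_{a,b}>0,
$$

*as it does for linearly independent inputs. There are $y_*,\eta_*>0$ such that, for each $y$ with $0<|y|\le y_*$, w.h.p. $|r_k|\le2|y|(1-\eta\lambda/4)^k$ for all $k$ and all $\eta\le\eta_*$. Moreover, with $\mathring f_k$ the limit from Theorem 1,*

$$
\sup_{0<\eta\le\eta_*}\ \sup_{k\ge0}\ \sup_{|\xi|\le1}|f_k(\xi)-\mathring f_k(\xi)|\to0\quad\text{in probability as }\min(n,L)\to\infty .
$$

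## 6 Conclusions

Depth-μP ResNets with smooth activations have a joint width–depth limit that is uniform in the number of steps and retains the forward–backward responses. It extends to gradient flow on a fixed time interval and, for small labels, to complete training runs.

Several points remain open. We do not prove regularity when the budget is large and the number of steps is also unbounded. Our convergence is in probability and has no explicit rate. We describe the limit through its depth-$L$ recursion, without constructing a continuous-depth equation. Finally, Assumption 1 asks for one more derivative than Yao, Wu & Gao do and, like their assumption, excludes ReLU.

## References

- Bayer, Friz & Tapia (2022). Stability of deep neural networks via discrete rough paths. arXiv:2201.07566.
- Birman & Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*.
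- Bordelon, Noci, Li, Hanin & Pehlevan (2024). Depthwise hyperparameter transfer in residual networks: dynamics and scaling limit. *ICLR*.
- Boucheron, Lugosi & Massart (2013). *Concentration Inequalities*. Oxford.
- Celentano, Cheng & Montanari (2021). The high-dimensional asymptotics of first order methods with random data. Preprint.
- Chaintron, Chizat & Maass (2026a). ResNets of all shapes and sizes. arXiv:2603.18168.
- Chaintron, Chizat & Maass (2026b). Infinite ResNets are Gaussian Mean ODEs. arXiv:2610.41514.
- Chizat (2025). The hidden width of deep ResNets. arXiv:2509.10167.
- Chizat, Colombo, Fernández-Real & Figalli (2024). Infinite-width limit of deep linear neural networks. *Comm. Pure Appl. Math.*
- Davie (2008). Differential equations driven by rough paths: an approach via discrete approximation. *Appl. Math. Res. Express*.
- Hayou & Yang (2023). Width and depth limits commute in residual networks. *ICML*.
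- Yang & Hu (2021). Tensor Programs IV: feature learning in infinite-width neural networks. *ICML*.
- Yang, Yu, Zhu & Hayou (2024). Tensor Programs VI: feature learning in infinite-depth neural networks. *ICLR*.
- Yao, Wu & Gao (2025). Understanding scaling laws in deep neural networks via feature learning dynamics. arXiv:2512.21075. Later retitled *Feature learning dynamics in infinite-depth neural networks*; we use the numbering under the earlier title.
- Young (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*
- Yudovich (1963). Non-stationary flow of an ideal incompressible liquid. *Zh. Vychisl. Mat. Mat. Fiz.*
- Zhang & Hayou (2026). Width and depth limits commute during training in linear residual networks. arXiv:2610.30729.

## A Standard Tools

**Lemma 1** (Master Theorem; Yang & Hu, 2021, Theorem 7.4). *Consider a fixed finite program that starts from vectors with i.i.d. Gaussian coordinates, independent matrices $W$ with i.i.d. $\mathcal N(0,\sigma_W^2/n)$ entries, and scalars converging to constants. It may multiply vectors by $W$ or $W^\top$, apply pseudo-Lipschitz functions of vectors and scalars coordinatewise, and average such functions over coordinates.*

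*Each average converges almost surely to the expectation obtained by replacing every vector $x$ by a random variable $Z^x$. Coordinatewise functions act directly on these variables, and*

$$
Z^{Wx}=\hat Z^{Wx}+\sigma_W^2\sum_yZ^y\,\mathbb E\big[\partial Z^x/\partial\hat Z^{W^\top y}\big],
$$

*where the sum runs over earlier products $W^\top y$. The $\hat Z^{Wx}$ are jointly centered Gaussian with covariances $\sigma_W^2\mathbb E[Z^xZ^{x'}]$. The same rules apply to $W^\top$. The Gaussian families of the different matrices, of their transposes and of the initial vectors are independent.*

**Lemma 2** (Dudley's bound and Gaussian concentration; Boucheron et al., 2013). *Let $(\mathcal Z_a)$ be a separable centered Gaussian process with variances at most $\sigma^2$ and $L^2$ covering numbers $\mathcal N(\epsilon)$. Then $\mathbb E\sup|\mathcal Z_a|\le C\sigma+C\int_0^{2\sigma}\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$. The supremum exceeds its mean by $t$ with probability at most $e^{-t^2/2\sigma^2}$.*

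We use two further standard facts. For $\epsilon\le1$, the unit ball of $\mathbb R^n$ has an $\epsilon$-net of size at most $(3/\epsilon)^n$. For $a\ge1$, an $n\times n$ matrix with independent centered Gaussian entries of variance at most $\sigma^2/n$ has norm above $C\sigma\sqrt a$ with probability at most $e^{-an}$.

**Lemma 3.** *If $0<k^2\le mb$, at most $(e^3mb/k^2)^k$ vectors in $\mathbb Z^m$ have at most $k$ nonzero entries and $\ell^1$ norm at most $b$.*

*Proof.* For $\lambda\in(0,1]$ and $\nu>0$, the count is at most

$$
\sum_{z\in\mathbb Z^m}\lambda^{|\operatorname{supp}z|-k}e^{\nu(b-|z|_1)}\le\lambda^{-k}e^{\nu b+2m\lambda/\nu}.
$$

Take $\nu=k/b$ and $\lambda=k^2/(mb)$. ∎

**Dyadic blocks.** A *level* is a power of two $N<2L$. The partition $\mathcal P_N$ consists of the blocks $[\lfloor(i-1)L/N\rfloor,\lfloor iL/N\rfloor)$. These partitions are nested, and blocks of the finest level have at most one element.

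For $J=[s,t)$, write $s(J)=s$, $\Delta_Ja=a_t-a_s$ and $b_J=\sum_{\ell\in J}b_\ell$. A sum over $(J,J')$ at level $N$ runs over sibling blocks, with $J$ on the left. If $\ell\in I\in\mathcal P_M$, telescoping gives

$$
a_\ell-a_{s(I)}=\sum_{N>M}\sum_{(J,J')}\mathbf 1_{\ell\in J'}\,\Delta_Ja.\tag{4}
$$

For an endpoint $s_0$ of $\mathcal P_M$, the interval $[s_0,L)$ is a disjoint union of at most one block of each level up to $M$. Telescoping inside these blocks gives

$$
\Big|\sum_{I\in\mathcal P_M,\,s(I)\ge s_0}\langle a_{s(I)},b_I\rangle\Big|\le\sum_{N\le M}\Big(\max_{J\in\mathcal P_N}|\langle a_{s(J)},b_J\rangle|+\sum_{(J,J')}|\langle\Delta_Ja,b_{J'}\rangle|\Big).\tag{5}
$$

The same holds with $a$ evaluated at right endpoints, after exchanging $J$ and $J'$.

## B Failure of Gradient Independence — Proof of Proposition 1

For the identity activation, $G^0_\ell=\mathsf v+\sum_{m\ge\ell}\tilde z^0_m$, which is independent of $H^0$. Hence $c_\ell:=\mathbb E[H^0_\ell H^1_\ell]=\rho(1+\tau)^\ell$, and

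$$
H^1_\ell=\mathsf u\cdot\xi_1+\sum_{m<\ell}z^1_m-\beta\rho G^0_0+\tau\sum_{m<\ell}(R^{10}_m-\beta c_m)G^0_{m+1}.
$$

The variables $\mathsf v$ and $\tilde z^0_\ell$ have the same coefficient $p_\ell$ in this expression, so $R^{10}_\ell=p_\ell$. Thus $p_0=-\beta\rho$ and $p_{\ell+1}=(1+\tau)p_\ell-\tau\beta c_\ell$. Solving,

$$
\mathring f^1_L=p_L-\beta c_L=-\beta\rho\big[2(1+\tau)^L+T(1+\tau)^{L-1}\big]\to-(2+T)e^T\beta\rho .
$$

With independent backward weights the response is absent. Then $p_{\ell+1}=p_\ell-\tau\beta c_\ell$, and the output is $-2\beta\rho(1+\tau)^L$. In NFD, likewise, $c_t=\rho e^t$ and $\dot p_t=-\beta c_t$, so the output is $-2e^T\beta\rho$.

It remains to check the hypothesis. The two NFD passes form a linear Gaussian system, solved by successive integration. The feature $h^{(1)}_t$ depends on the component of $\mathsf u$ orthogonal to $\xi_0$, while $h^{(0)}_t$ does not. The gradient $g^{(1)}_t$ depends, through $-\beta h^{(0)}_T$, on the forward noise near time $T$, while $g_t^{(0)}$ is independent of that noise. So both covariance matrices are positive definite for every $t$, and uniformly so by continuity. ∎

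## C Sub-Gaussian Drifts — Proof of Proposition 2

For a real sequence $a$, put $|a|_*=|a_0|+\max_m|a_{m+1}-a_m|/\tau$.

**Lemma 4.** *Let $\psi$ be bounded and Lipschitz. Let $(\tilde z_m)_{\ell\le m<L}$ be independent centered Gaussians with total variance at most $q^2$, independent of a sequence $w$. There is a variable $\zeta$ with $\|\zeta\|_{\psi_2}\le C$ such that, simultaneously for all $a$,*

$$
\max_{\ell'\ge\ell}\Big|\sum_{m\ge\ell'}\psi(w_m+a_m)\tilde z_m\Big|\le q(\zeta+C|a|_*).
$$

*Proof.* Condition on $w$ and fix an integer $V\ge1$. The sums with $|a|_*\le V$ form a Gaussian process in $(a,\ell')$ with variances at most $Cq^2$. Such sequences $a$ have a uniform $\epsilon$-net of log-size $CV/\epsilon$, and $C\epsilon^{-2}$ values of $\ell'$ suffice at accuracy $\epsilon q$. By Lemma 2, the supremum exceeds $q(C\sqrt V+V+t)$ with probability at most $e^{-c(V+t)^2}$. Sum over $V$. ∎

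*Proof of Proposition 2.* Put $b_j=\eta_j|\chi_j(\mathring f^j_L)|$. Let $\partial$ denote differentiation in one noise variable $z^i_m$ or $\tilde z^i_m$ of some pass $i$, and set

$$
V^j=|\partial H^j_0|+\sum_\ell|\partial H^j_{\ell+1}-\partial H^j_\ell|,\qquad\tilde V^j=\max_\ell|\partial G^j_\ell| .
$$

Both vanish for $j<i$. For a nondecreasing function $F\ge1$, define

$$
\Gamma_k=\sum_{j<k}b_jA_j^3,\qquad A_k=F(\Gamma_k),\qquad\mathcal D_k=\sum_{j<k}b_j\big(A_j\tilde V^j+A_j^2V^j\big).
$$

We claim that $F$ can be chosen, depending only on $T$ and $\phi$, so that each pass has a variable $\mathcal M_k\ge1$ with $\|\mathcal M_k\|_{\psi_2}\le A_k$ and, for every $\ell$ and $\partial$,

$$
|H^k_\ell|,\ |G^k_\ell|,\ |\mu^k_\ell|,\ |\tilde\mu^k_\ell|\le\mathcal M_k,\qquad V^k+\tilde V^k\le\mathcal M_k(\mathbf 1_{k=i}+\mathcal D_k).\tag{6}
$$

Assume this for the passes before $k$. Below, $C$ depends only on $T$, $\phi$ and an upper bound for $\Gamma_k$.

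**Earlier passes.** The variable $\mathcal Y=\sum_{j<k}b_jA_j^2\mathcal M_j$ has $\|\mathcal Y\|_{\psi_2}\le\Gamma_k$. For $i<j<k$, (6) gives $\mathcal D_{j+1}\le(1+b_jA_j^2\mathcal M_j)\mathcal D_j$. Hence $\mathcal D_k\le e^{\mathcal Y}\mathcal D_{i+1}$.

If $\partial=\partial/\partial\tilde z^i_m$, then $V^i=0$ and $\tilde V^i\le\sup|\phi'|$. If $\partial=\partial/\partial z^i_m$, then $V^i=1$ and $\tilde V^i\le\mathcal M_i$. By Hölder's inequality, for $i<k$,

$$
\|\mathcal D_k\|_2\le Cb_iA_i\ \text{ in the first case},\qquad\|\mathcal D_k\|_2\le Cb_iA_i^2\ \text{ in the second}.\tag{7}
$$

**Forward pass.** Let $p_\ell\ge1$ be the least number with $\Sigma^{kk}_\ell\le p_\ell^2$ and $|R^{ki}_\ell|\le p_\ell b_iA_i$ for all $i<k$. Put $q_\ell^2=1+\tau\sum_{m<\ell}p_m^2$.

Cauchy–Schwarz gives $|\Sigma^{ki}_m|\le Cp_mA_i$. So $|\mu^k_m|\le Cp_m\mathcal Y$ and $|\partial\mu^k_m|\le Cp_m\mathcal D_k$. Therefore $\|H^k_\ell\|_2\le Cq_\ell$, and $|\partial H^k_\ell|\le Cq_\ell\mathcal D_k$ for $i<k$. With (7), this gives $p_\ell\le Cq_\ell$. Gronwall's inequality yields $p_\ell\le C$.

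Thus $H^k=w+a$, where $w_\ell=\mathsf u\cdot\xi_k+\sum_{m<\ell}z^k_m$ and $|a|_*\le C\mathcal Y$. In particular,

$$
\big\|\max_\ell|H^k_\ell|\big\|_{\psi_2}\le C,\qquad V^k\le\mathbf 1_{k=i}+C\mathcal D_k .
$$

**Backward pass.** Let $\tilde p_\ell\ge1$ be the least number with $\Theta^{kk}_\ell\le\tilde p_\ell^2$, $|\tilde R^{kk}_\ell|\le\tilde p_\ell$, and $|\tilde R^{ki}_\ell|\le\tilde p_\ell b_iA_i^2$ for all $i<k$. Put $\tilde q_\ell^2=1+\tau\sum_{m\ge\ell}\tilde p_m^2$. Then

$$
|\tilde\mu^k_m|\le C\tilde p_m(1+|H^k_m|+\mathcal Y),\qquad|\partial\tilde\mu^k_m|\le C\tilde p_m(V^k+\mathcal D_k).
$$

The sequence $w$ is independent of $\tilde z^k$. By Lemma 4,

$$
\mathcal Q_\ell:=\max_{\psi\in\{\phi',\phi''\}}\max_{\ell'\ge\ell}\Big|\sum_{m\ge\ell'}\psi(H^k_m)(\tilde z^k_m+\tau\tilde\mu^k_m)\Big|\quad\text{satisfies}\quad\|\mathcal Q_\ell\|_{\psi_2}\le C\tilde q_\ell .
$$

We have $|G^k_\ell|\le|\mathsf v|+\mathcal Y+\mathcal Q_\ell$. Now differentiate the backward recursion. Summation by parts bounds the terms containing $\phi''$ by $\mathcal Q_\ell V^k$, so

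$$
|\partial G^k_\ell|\le C(\mathcal Q_\ell+\tilde q_\ell)(\mathbf 1_{k=i}+\mathcal D_k).
$$

Cauchy–Schwarz and (7) give $\tilde p_\ell\le C\tilde q_{\ell+1}$, and Gronwall's inequality gives $\tilde p_\ell\le C$. So (6) holds with $\mathcal M_k=C(1+|\mathsf v|+\mathcal Y+\mathcal Q_0+\max_\ell|H^k_\ell|)$. The resulting bound on $\|\mathcal M_k\|_{\psi_2}$ defines $F(\Gamma_k)$ and proves the claim.

**Conclusion.** By (6), $|\mathring f^j_L|\le c_0A_j^2$ for an absolute constant $c_0$. Take $C_*=c_0F(1)^2$ and $S_*=F(1)^{-3}$. Under (3), induction gives $\Gamma_k\le1$ for every $k$, which is regularity. For at most $K$ passes, iterate the bound $b_j\le S^2(1+c_0A_j^2)$ at most $K$ times. ∎

## D Forward Estimates for All Parameters at Once

This appendix applies to both the original and the coarse network. We allow layer-dependent steps $\tau_\ell\le2T/L$. We also allow any filtration in which $X_\ell$ is $\mathcal F_{\ell+1}$-measurable and independent of $\mathcal F_\ell$. The depth exceeds a large constant, and all failure probabilities tend to zero as $n\to\infty$, uniformly in the depth. Put

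$$
\omega_N=\sqrt{(1+n^{-1}\log N)/N},\qquad\bar\omega_N=\sqrt{\log(2N)/N}.
$$

A trained forward pass is not adapted to the filtration. We will approximate it by adapted processes drawn from short lists.

**Definition 3.** *A codebook of weight $\kappa$ is a sequence of finite sets $\mathcal C_M$, $M=1,2,4,\dots$, of adapted $\mathbb R^n$-valued processes, with $\log|\mathcal C_M|\le C\kappa nM\log(2M)$. A sequence $x$ with $\|x_\ell\|\le C$ is **coded** if, for each $M$, some $x^M\in\mathcal C_M$ satisfies*

$$
\max_\ell\|x_\ell-x^M_\ell\|\le CM^{-3/4}.
$$

*It is **sup-coded** if one can achieve $\max_\ell|x_\ell-x^M_\ell|_\infty\le CM^{-4/5}$.*

The weight is $1$ unless stated otherwise. Codebooks are fixed in advance, but $x$ and the choice of $x^M$ may depend on all the randomness.

Taking products of codebooks gives the following rules.

- Lipschitz functions of sup-coded sequences are sup-coded.
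- Sums of coded sequences are coded.
- A coded sequence times a sup-coded sequence with bounded entries is coded.
- Both properties survive freezing at the left endpoints of a fixed partition, and setting the sequence to zero before a fixed index.

**Lemma 5** (Chaining). *For each block, fix a codebook of weight $\kappa_N\ge1+n^{-1}\log N$, where $N$ is the level of the block. W.h.p., for every block $[s,t)$, every $\ell\in[s,t]$ and every $x$ coded on $[s,\ell)$,*

$$
\Big\|\sum_{s\le m<\ell}X_mx_m\Big\|\le C\sqrt{\kappa_N/N}\,\max_{s\le m<\ell}\|x_m\|^{1/4}.
$$

*If the approximation errors are at most $CM^{-4/5}$, the corresponding sum for $x-x^M$ has norm at most $C\sqrt{\kappa_N\log(2M)/N}\,M^{-3/10}$.*

*Proof.* Let $x'$ be adapted with $\|x'_m\|\le b$, and let $\|q\|=1$. The martingale $\sum\langle q,X_mx'_m\rangle$ has conditionally Gaussian increments, of total variance at most $Cb^2/(nN)$ on the block. The exponential maximal inequality and a net for $q$ give, for $u\ge1$,

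$$
\mathbb P\Big(\max_\ell\Big\|\sum_{s\le m<\ell}X_mx'_m\Big\|>Cb\sqrt{u/N}\Big)\le e^{-nu}.
$$

Let $a\in\{3/4,4/5\}$, $b=CM^{-a}$ and $u=C\kappa_NM\log(2M)$. Apply the bound to every process $x^M$ and $x^{2M}-x^M$, set to zero at the indices where its norm exceeds $b$. For a large constant in $u$, the failure probabilities sum to at most $Ce^{-n}$.

Now write $x-x^M=\sum_{M'\ge M}(x^{2M'}-x^{M'})$. No truncation is active on $[s,\ell)$. Hence the sum for $x-x^M$ has norm at most $C\sqrt{\kappa_N\log(2M)/N}\,M^{1/2-a}$, which is the second claim.

For the first claim, take $a=3/4$ and choose $M$ with $M^{-3/4}\asymp\max_m\|x_m\|$. The sum for $x^M$ then obeys the same bound, and $M^{-1/4}\sqrt{\log(2M)}\le CM^{-3/16}$. ∎

Let $D$ be sup-coded with bounded entries. Put $Y_{s,\ell}=\sum_{s\le m<\ell}X_m\operatorname{diag}(D_m)$, and define $Y^M$ from $D^M$ in the same way. Apply Lemma 5 to $Dq$, with $q$ in a $\frac12$-net of the unit ball. On all level-$N$ blocks we get

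$$
\|Y_{s,\ell}\|\le C\omega_N,\qquad\|Y_{s,\ell}-Y^M_{s,\ell}\|\le C\omega_NM^{-3/10}\sqrt{\log(2M)}.\tag{8}
$$

**Lemma 6** (Local expansion). *Fix $\gamma\in[3/4,1)$, $C_0\ge1$, a Lipschitz function $\psi$ and a codebook. W.h.p. the following holds for all sup-coded $D$ with bounded entries. Suppose*

$$
u_{\ell+1}=u_\ell+X_\ell\big(D_\ell\psi(u_\ell)\big)+c_\ell,\qquad\|u_0\|\le C_0 .
$$

*Suppose also that $\|\sum_{s\le m<\ell}c_m\|\le C_0N^{-\gamma}(1+\max_{m<\ell}\|u_m\|)$ for every level-$N$ block $[s,t)$ and every $\ell\in[s,t]$. Then $u$ is coded and, for the same indices,*

$$
\|u_\ell\|\le C,\qquad\|u_\ell-u_s\|\le C\omega_N,\qquad\|u_\ell-u_s-Y_{s,\ell}\psi(u_s)\|\le CN^{-\gamma}.
$$

*Proof.* Fix $r\ge1$. We claim that there is $N_0$, independent of $r$, such that w.h.p. $\max_{m<\ell}\|u_m\|\le r$ implies

$$
\|u_\ell-u_s-Y_{s,\ell}\psi(u_s)\|\le3C_0rN^{-\gamma}\tag{9}
$$

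for all blocks $[s,t)$ of level $N\ge N_0$ with $\ell\in[s,t]$.

We argue by induction on $\ell$. By (8) and the induction hypothesis, $\|u_m-u_s\|\le Cr\bar\omega_N$ for $s\le m<\ell$. Split the block into its sub-blocks of level $NM$, or of the finest level if $NM$ exceeds it. On a sub-block starting at $s'<\ell$, set

$$
\hat u_m=\hat a+Y^M_{s',m}\psi(\hat a).
$$

Here $\hat a$ approximates $u_{s'}$ in a fixed $r/(NM)$-net of the ball of radius $r$.

As the net points and $D^M$ vary, these adapted processes form a set of log-size at most $CnM\log(2NM)$. By (8) and the induction hypothesis on the sub-blocks, for $m<\ell$,

$$
\|u_m-\hat u_m\|\le Cr\big[(NM)^{-\gamma}+\bar\omega_{NM}M^{-3/10}\sqrt{\log(2M)}\big]\le Cr\bar\omega_NM^{-3/4}.
$$

Hence $x_m=D_m(\psi(u_m)-\psi(u_s))/(r\bar\omega_N)$ is coded on $[s,\ell)$. Its codebook has weight $C\log(2N)$ and does not depend on $u$ or $\ell$. By Lemma 5, the left side of (9) is at most $Cr\bar\omega_N^2+2C_0rN^{-\gamma}$. Since $\gamma<1$, this proves (9) for large $N_0$.

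Enlarge $N_0$ so that (8) and (9) give $\|u_\ell-u_s\|\le r/2$ at level $N_0$. If $\|u_m\|\le r/2$ up to the start of such a block, then $\|u_m\|\le r$ up to its end. Apply this with $r=2^iC_0$ for $i\le N_0$ to get $\|u_\ell\|\le C$.

The other two bounds follow from (8) and (9), and are trivial for $N<N_0$. The construction of $\hat u$ with $N=1$ shows that $u$ is coded. ∎

For the forward pass (1), take $D=1$, $\psi=\phi$ and $\gamma=19/20$. W.h.p., for all $\|\theta\|\le C_0$, all inputs and all level-$N$ blocks $J=[s,t)$ with $\ell\in[s,t]$,

$$
\|h_\ell\|\le C,\qquad\|h_\ell-h_s\|\le C\omega_N,\qquad\|\Delta_Jh-X_J\phi(h_s)\|\le CN^{-19/20}.\tag{10}
$$

**Lemma 7.** *W.h.p., for all $\|\theta\|\le C_0$ and all inputs, $h$ is sup-coded. At each level $N$, at most $CnN^{-1/5}$ of the entries of the vectors $\Delta_Jh$, $J\in\mathcal P_N$, exceed $CN^{-1/10}$ in absolute value.*

*Proof.* There are at most $(eN)^n$ ways to choose $n$ of the $nN$ rows of the matrices $X_J$, $J\in\mathcal P_N$. So w.h.p., at every level, each choice forms a matrix of norm at most $C\bar\omega_N$.

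Fix a level $M$. On each level-$M$ block, let $q$ be a constant from an $M^{-1}$-net that approximates $\phi(h)$ at the left endpoint. For $M=1$, take $q=0$. Put $\rho_\ell=h_\ell-\sum_{m<\ell}X_mq_m$.

For $N>M$, let $N'$ be the largest power of two at most $\sqrt{MN}$. For $J\in\mathcal P_N$, let $s'$ be the left endpoint of its level-$N'$ ancestor. By (10),

$$
\Delta_J\rho=X_J\big(\phi(h_{s'})-q_{s'}\big)+e(J),
$$

$$
\sum_J\|e(J)\|^2\le CN\big(N^{-19/10}+\bar\omega_N^2\bar\omega_{N'}^2\big)\le CM^{-1/2}N^{-2/5}.
$$

Set $a_N=C_1M^{-7/10}N^{-1/10}$. Within one level-$N'$ block, the vector $\phi(h_{s'})-q_{s'}$ is fixed and has norm at most $C\bar\omega_M$. So any $n$ entries of its products with the matrices $X_J$ have squares summing to at most $CnM^{-1}N^{-9/10}$.

For large $C_1$, this is below $na_N^2/4$. Hence fewer than $n$ of these entries exceed $a_N/2$, and so at most $CnM^{-1}N^{-9/10}a_N^{-2}$ do. Sum over the $N'$ blocks and add the large entries of the $e(J)$. The number of entries of the $\Delta_J\rho$ above $a_N$ is then at most

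$$
k_N=CnM^{9/10}N^{-1/5}.
$$

The case $M=1$ proves the second claim.

Next, expand $\rho$ by (4). Round its values at the level-$M$ endpoints to $M^{-1}\mathbb Z^n$. At each level $N>M$, round the entries above $a_N$ to $N^{-1}\mathbb Z$ and discard the others. The error in every entry is at most

$$
M^{-1}+\sum_{N>M}(a_N+N^{-1})\le CM^{-4/5}.
$$

We have $\|\Delta_J\rho\|\le C$ at all levels $N\ge M$. By Lemma 3, the possible rounded sequences form a set of log-size at most

$$
CnM\log(2M)+C\sum_{N>M}k_N\log(2N)\le CnM\log(2M).
$$

The possible $q$ obey the same bound. Adding back the adapted process $\sum_{m<\ell}X_mq_m$ gives the codebook. If $M$ exceeds the finest level, round $h$ itself to $M^{-1}\mathbb Z^n$. ∎

## E Comparison with the Coarse Network — Proof of Proposition 3

Constants do not depend on $\bar L$, $\delta$ or the pass. We take $n$ so large that $\omega_N\le2N^{-1/2}$ for $N\le\bar L$.

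The coarse steps $\tau|I|$ tend to $T/\bar L$. Treating them as scalars in Lemma 1, we see that the coarse run converges to Definition 1 at depth $\bar L$. Regularity and (2) then give $\|\bar\theta\|\le C$ w.h.p. So Appendix D applies to both networks, with the filtration of the original layers. Below we use finitely many codebooks for each $\bar L$.

**Step 1: features.** Let $\bar\ell$ be the left endpoint of the coarse block containing $\ell$. Put $r_\ell=X_\ell(\phi(h_\ell)-\phi(h_{\bar\ell}))$. On a coarse block $I=[s,t)$, the difference $e=h-\bar h$ satisfies

$$
e_t=e_s+X_I(D^\flat_se_s)+r_I+c(I),\qquad\|c(I)\|\le C\bar L^{-1}(\delta+\|e_s\|).
$$

Here $D^\flat=\int_0^1\phi'(\bar h+\lambda e)\,d\lambda$, which is sup-coded by Lemma 7.

Consider an initial partial sum of the $r_I$ within a block of level $N\le\bar L$. By (10), its norm is at most $CN^{-1}\bar L^{1/20}$. By Lemma 5, it is at most $CN^{-1/2}\bar L^{-1/8}$. The geometric mean of these bounds is $CN^{-3/4}\bar L^{-3/80}\le C\delta N^{-3/4}$.

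Apply Lemma 6 to $e/\delta$ on the coarse network, with $\gamma=3/4$. For coarse endpoints $s'$ in the closure of a level-$N$ block $[s,t)$,

$$
\|e_{s'}\|\le C\delta,\qquad\|e_{s'}-e_s\|\le C\delta N^{-1/2}.\tag{11}
$$

Together with (10), this proves the bound on features.

**Step 2: tangent vectors.** Put $D=\phi'(h)$ and $\bar D=\phi'(\bar h)$. Fix a coarse endpoint $s_0$. Let $y_\ell$ equal an arbitrary fixed unit vector for $\ell\le s_0$, and afterwards set

$$
y_{\ell+1}=y_\ell+(X_\ell+\tau B_\ell)(D_\ell y_\ell).
$$

By Lemmas 6 and 7, $y$ is coded, and $\|y_\ell-y_s\|\le CN^{-1/2}$ on the closure of each block $[s,t)$ of level $N\le\bar L$.

The pairing $\langle g_\ell,y_\ell\rangle$ is constant for $\ell\ge s_0$. Taking $s_0=s$ gives $\|g_s\|\le C$ and $\|g_\ell-g_s\|\le CN^{-1/2}\|g_\ell\|$. The case $N=\bar L$ shows that $\|g_\ell\|\le C$ for all $\ell$. Hence $g$ varies by at most $CN^{-1/2}$ on each such block, and the same argument applies to $\bar g$.

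Let $N_*\le\bar L$ be the largest power of two at most $\delta^{-80}$, and put $\Lambda=\log N_*$. It now suffices to show that

$$
|\langle g_{s_0}-\bar g_{s_0},y_{s_0}\rangle|\le C\delta\Lambda
$$

when $s_0$ is an endpoint of level $N_*$.

**Step 3: tails of the coarse network.** For $\ell$ in a coarse block $[s,t)$, put $\hat g_\ell=\bar g_t$ and $Z_\ell=(X_\ell+\tau\bar B_\ell)^\top\hat g_\ell$. We claim that w.h.p. both of the following hold.

(a) At every level $N$, $\ n^{-1}\sum_{J\in\mathcal P_N}\sum_j|Z_{J,j}|^{44}\le CN^{-20}$.

(b) For every possible $N_*$, all but a fraction $CN_*^{-4}$ of the coordinates are *good*. A coordinate $j$ is good if, for every $N\le N_*$ and every run of $k$ consecutive blocks of $\mathcal P_N$,

$$
\sum_J\big(Z_{J,j}^2+(\Delta_J\bar h)_j^2\big)\le C(k+\Lambda)/N .
$$

For $N\le\bar L$, the limits of $Z_J$ and $\Delta_J\bar h$ are the sums of $\tilde z+(T/\bar L)\tilde\mu$ and $z+(T/\bar L)\mu$ over the coarse layers in $J$. The Gaussian parts have variance at most $C/N$ and are independent across blocks. The drift parts have $\psi_2$ norm at most $C/N$. Lemma 1 therefore gives

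$$
n^{-1}\sum_j|Z_{J,j}|^{44}\le CN^{-22},
$$

which proves (a) at these levels.

Over a run of $k$ blocks, the squared Gaussian parts sum to at most $C(k+\Lambda)/N$ with probability at least $1-N_*^{-6}$, by the chi-square tail bound. The squared drift parts sum to a variable of sub-exponential norm at most $C/N$, so they obey the same bound. There are at most $2N_*^2$ runs. Apply Lemma 1 to a Lipschitz majorant of the indicator of the bad set, with $C$ doubled in the definition of that set. This proves (b).

For $N>\bar L$ and $J$ inside a coarse block $I$, write

$$
Z_J=\tfrac{|J|}{|I|}Z_I+Z'_J,\qquad Z'_J=\big(X_J-\tfrac{|J|}{|I|}X_I\big)^\top\hat g .
$$

The first term satisfies (a), because $|J|/|I|\le C\bar L/N$. Given the coarse initialization, the $Z'_{J,j}$ are centered Gaussian with variance at most $C/N$, and the families with different $j$ are independent. So the variables $\sum_{N>\bar L}N^{20}\sum_J|Z'_{J,j}|^{44}$ are conditionally independent, with bounded second moments. Chebyshev's inequality bounds their average and completes (a).

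**Step 4: a duality identity.** Telescoping $\langle\bar g_s,y_s\rangle$ over the coarse blocks gives

$$
\begin{aligned}
\langle g_{s_0}-\bar g_{s_0},y_{s_0}\rangle={}&\langle v-\bar v,y_L\rangle+\tau\sum_{\ell\ge s_0}\langle\hat g_\ell,(B_\ell-\bar B_\ell)(D_\ell y_\ell)\rangle\\
&+\sum_{\ell\ge s_0}\langle Z_\ell,D_\ell y_\ell-\bar D_{\bar\ell}y_{\bar\ell}\rangle .
\end{aligned}
$$

The first two terms are $O(\delta)$. Let $[\ell]$ be the left endpoint of the level-$N_*$ block containing $\ell$, and put $a=(D-\bar D)y$. The last term equals $\mathcal E_0+\mathcal E_1-\mathcal E_2$, where

$$
\mathcal E_0=\sum_{\ell\ge s_0}\langle Z_\ell,a_{[\ell]}\rangle,\qquad\mathcal E_1=\sum_{\ell\ge s_0}\langle Z_\ell,D_\ell y_\ell-D_{[\ell]}y_{[\ell]}\rangle,
$$

$$
\mathcal E_2=\sum_{\ell\ge s_0}\langle Z_\ell,\bar D_{\bar\ell}y_{\bar\ell}-\bar D_{[\ell]}y_{[\ell]}\rangle .
$$

**Step 5: scales finer than $N_*$.** For $J$ of level $N>N_*$, let $p(J)$ keep only the entries of $\Delta_JD$ at which $|\Delta_Jh|>CN^{-1/10}$, rounded to $N^{-1}\mathbb Z$. Define

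$$
P_\ell=\sum_{N>N_*}\sum_{(J,J')}\mathbf 1_{\ell\in J'}\,p(J).
$$

By (4), $|D_\ell-D_{[\ell]}-P_\ell|_\infty\le CN_*^{-1/10}$. By Lemmas 7 and 3, $P$ lies in a deterministic set of log-size $Cn$. Therefore

$$
x_\ell=D_\ell y_\ell-D_{[\ell]}y_{[\ell]}-P_\ell y_{[\ell]}
$$

is coded, and $\|x_\ell\|\le CN_*^{-1/10}$.

By Lemma 5, the sum of $X_\ell x_\ell$ over a block of level $N\le\bar L$ has norm at most $CN^{-1/2}N_*^{-1/40}$. Apply the right-endpoint form of (5) to $\bar g$ and $X_\ell x_\ell$, with $M=\bar L$. Each level contributes at most $CN_*^{-1/40}$. The part of $Z$ containing $\bar B$ contributes $O(N_*^{-1/10})$. Thus

$$
\Big|\sum_{\ell\ge s_0}\langle Z_\ell,x_\ell\rangle\Big|\le CN_*^{-1/40}\log\bar L\le C\delta^2\log\bar L\le C\delta .
$$

The rest of $\mathcal E_1$ is a sum of terms $\langle Z_{J'},p(J)y_{[s(J)]}\rangle$. At level $N$, the $p(J)$ have bounded entries, and at most $CnN^{-1/5}$ of these are nonzero. Cauchy–Schwarz, Hölder's inequality and (a) bound the contribution of that level by

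$$
CN^{1/2}\,(N^{-1/5})^{21/44}\,(N^{-20})^{1/44}=CN^{-1/20}.
$$

Summing over $N>N_*$ gives $|\mathcal E_1|\le C\delta$. The same argument gives $|\mathcal E_2|\le C\delta$, using $\bar D_{\bar\ell}$ and $y_{\bar\ell}$, Lemma 7 for the coarse network, and only the levels up to $\bar L$.

**Step 6: scales coarser than $N_*$.** By (a), (b) and Hölder's inequality, the bad coordinates contribute at most $CN_*(N_*^{-4})^{21/44}\le C\delta$ to $\mathcal E_0$. In the rest of this step, all inner products are restricted to good coordinates.

Put $w(J)=Z_J^2+(\Delta_J\bar h)^2$. Let $u$ be either $y$ or $e/\delta$, and let $2\le N\le N_*$. For each $J\in\mathcal P_N$, let $s_J$ be any endpoint of $J$ or of its sibling. We claim that

$$
\sum_{J\in\mathcal P_N}\langle w(J),u_{s_J}^2\rangle\le C(1+\Lambda N^{-1/2}).\tag{12}
$$

Let $N'$ be the largest power of two at most $\sqrt N$, and let $s'$ be the left endpoint of the level-$N'$ ancestor of $J$. Use $u_{s_J}^2\le2u_{s'}^2+2(u_{s_J}-u_{s'})^2$. By (b) with $k=N/N'$, the first part contributes at most $C(1+\Lambda N'/N)$. By (b) with $k=1$, Step 2 and (11), the second contributes at most $C\Lambda/N'$. This proves (12).

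For $J=[s,t)$, Assumption 1 gives, entrywise,

$$
|a_s|\le C|e_s||y_s|,\qquad|\Delta_Ja|\le C|e_t||\Delta_Jy|+C\big(|\Delta_Je|+|\Delta_J\bar h||e_s|\big)|y_s| .
$$

Hence $|\langle Z_J,a_s\rangle|\le C\delta\sqrt{\Lambda/N}$, and

$$
|\langle Z_{J'},\Delta_Ja\rangle|\le C\|Z_{J'}e_t\|\,\|\Delta_Jy\|+C\|Z_{J'}y_s\|\big(\|\Delta_Je\|+\|(\Delta_J\bar h)e_s\|\big).
$$

We know that $\sum_J\|\Delta_Jy\|^2\le C$ and $\sum_J\|\Delta_Je\|^2\le C\delta^2$. By Cauchy–Schwarz and (12), level $N$ contributes at most $C\delta(1+\Lambda N^{-1/2})$ to (5). Summing over $N\le N_*$ gives $|\mathcal E_0|\le C\delta\Lambda$, as required. ∎

## F Uniformity over Schedules — Proof of Theorem 1

Fix a large $\bar L$ and put $\epsilon=\bar L^{-1/80}$.

**Finitely many types.** Let $[-C,C]$ contain all outputs in the neighborhoods of Proposition 3. By the Arzelà–Ascoli theorem, the admissible pairs $(\xi,\chi|_{[-C,C]})$ can be partitioned into finitely many cells of diameter at most $\epsilon$. Let $Q$ be the number of cells.

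Divide a schedule into consecutive groups of batches, closing a group as soon as its learning rates sum to at least $\epsilon$. There are at most $S/\epsilon+1$ groups.

The *type* of the schedule records two things for each group and cell. The first is whether the group has a pass in that cell. The second is the total learning rate of those passes, rounded down to a multiple of $\epsilon^2/Q$. There are finitely many types. Choose one representative in $\mathfrak S$ of each type that occurs. W.h.p., Proposition 3 holds for every pass of every representative.

**Propagation of the error.** On this event, run any schedule of $\mathfrak S$ on the original network, and run its representative on the coarse network. Let $t_b$ be $\epsilon$ plus the total learning rate of group $b$, so that $\sum_bt_b\le2S+1$. Define

$$
\delta_0=C_2\epsilon,\qquad\delta_{b+1}=\delta_b\big(1+C_3t_b\log(1/\delta_b)\big).
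$$

As long as $\lambda_b=\log(1/\delta_b)$ exceeds a constant,

$$
\lambda_{b+1}=\lambda_b-\log(1+C_3t_b\lambda_b)\ge\lambda_b\big(1-\min\{C_3t_b,\tfrac12\}\big)\ge\lambda_be^{-2C_3t_b}.
$$

So for large $\bar L$ we have $\epsilon\le\delta_b\le\bar L^{-c}\le1/\log\bar L$ for every $b$, with $c>0$ independent of $\bar L$.

We show by induction that $\|\theta-\bar\theta\|\le\delta_b-C_2\epsilon$ at the start of group $b$. The batches before the last one in a group have total learning rate below $\epsilon$. In the neighborhoods of Proposition 3, the update (2) has norm at most $C\eta$. So, batch by batch, every pass of the group uses parameters within $C\epsilon$ of those at its start.

For large $C_2$, any pass of the original run is therefore within $\delta_b$ of any coarse pass in the same group and cell. By Proposition 3, their updates per unit learning rate differ by at most $C\delta_b\log(1/\delta_b)$. The total learning rates of the cells differ by at most $\epsilon^2$ in all. Hence the error grows over the group by at most $C_3t_b\delta_b\log(1/\delta_b)$, for a suitable $C_3$. This closes the induction.

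**Passing to the limit.** Every output is thus within $C\bar L^{-c}$ of an output of a representative. By Lemma 1, these finitely many outputs converge to constants. So there is a deterministic function $\Phi_{\bar L}$ of the schedule and the pass such that w.h.p.

$$
\sup_{\mathfrak S}\max_k|f^k_{n,L}-\Phi_{\bar L}|\le C\bar L^{-c}.
$$

Intersecting these events for two values of $\bar L$ shows that $\Phi_{\bar L}$ is uniformly Cauchy. Let $\Phi$ be its limit. Then, for every $\varepsilon>0$, w.h.p. $\sup_{\mathfrak S}\max_k|f^k_{n,L}-\Phi|\le\varepsilon$.

This event has probability at least $\frac12$ whenever $\min(n,L)$ is large. Fix a schedule and a large $L$, and let $n\to\infty$. We obtain $|\mathring f^k_L-\Phi|\le\varepsilon$, so $\Phi=\lim_L\mathring f^k_L$. Every single schedule is regular by Proposition 2, so this limit always exists.

Proposition 3 also places the kernels within $C\bar L^{-c}\log\bar L$ of those of the representatives. The same argument applies to them. ∎

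## G Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Choose $s_*>0$ with $s_*\sup_{y,\,|f|\le C_*}|\mathcal L'(f,y)|\le S_*$. All runs up to time $s_*$, with any data and test inputs, then belong to one regular class.

Given $\varepsilon$, fix one large size and one initialization in the event of Theorem 1. By Appendix F, its iterates stay in a bounded subset of a fixed finite-dimensional space. On bounded sets the update field is bounded and Lipschitz, uniformly in the data. By Doob's inequality, the accumulated sampling noise is $O(\sqrt\eta)$ in $L^2$. Gronwall's inequality then shows that, as $\eta\to0$, the outputs converge uniformly in probability to the deterministic gradient-flow outputs $F_\varepsilon(s,\xi)$.

W.h.p., any other large network trained on the same data stays within $2\varepsilon$ of this one. So the $F_\varepsilon$ are uniformly Cauchy as $\varepsilon\to0$, and their limit is the required $\mathring f$. Letting $\eta\to0$ first gives the statement for gradient flow. ∎

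*Proof of Corollary 2.* Define the tangent kernel of two passes by

$$
(\xi\cdot\xi')\langle g_0,g_0'\rangle+\langle h_L,h'_L\rangle+\tau\sum_\ell\langle g_{\ell+1},g'_{\ell+1}\rangle\langle\phi(h_\ell),\phi(h'_\ell)\rangle .
$$

Then $r_{k+1}=(I-\eta K_k)r_k$. Here $(K_k)_{ab}$ is the kernel of $(\theta,\xi_a)$ and $(\theta_k,\xi_b)$, averaged over $\theta\in[\theta_k,\theta_{k+1}]$.

Let $\bar K$ be the tangent kernel matrix of the untrained coarse network. It is a sum of Gram matrices, one of which is that of $\bar h_L$. So for large $\bar L$, w.h.p. $\frac\lambda2I\preceq\bar K\preceq CI$.

Fix $\bar L$ large and put $\delta=\bar L^{-1/80}$. By Proposition 3, $\|K_k-\bar K\|\le\lambda/4$ as long as the iterates stay within $\delta$ of $\theta_0$. For $\eta\le\eta_*=1/C$, this gives $|r_{k+1}|\le(1-\eta\lambda/4)|r_k|$.

The initial outputs tend to zero by Theorem 1, so $|r_0|\le2|y|$ w.h.p. By induction, the total displacement is at most $C\eta\sum_k|r_k|\le C|y|/\lambda$. This is below $\delta$ for small $y_*$, which proves the decay for all $k$.

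Now clip the loss derivative at step $k$ to $\pm2|y|(1-\eta\lambda/4)^k$. W.h.p. this changes no run, so it does not change the limits either. The clipped schedules have budget at most $8p|y|/\lambda$, which is below $S_*$ for small $y_*$. Theorem 1 gives uniform convergence on $k\eta\le s$, for every fixed $s$.

After time $s$, the network function moves by at most $Ce^{-\lambda s/4}$, uniformly in $\xi$. The limits $\mathring f_k$ inherit this bound. Let $s\to\infty$. ∎

## H Related Work

**Depth-μP limits.** Hayou & Yang (2023) proved that width and depth commute at initialization. Yang et al. (2024) applied Tensor Programs to training in this scaling and analyzed the depth limit of linear networks. Bordelon et al. (2024) derived the nonlinear limit, with its response functions, by dynamical mean-field theory. Definition 1 is the Tensor Program form of their equations and is not new. The model and the theorem we extend are those of Yao, Wu & Gao (2025).

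Zhang & Hayou (2026) obtained the rate $n^{-1/2}+L^{-1/2}$ for linear networks and a fixed number of clipped steps. Their one-step formula, with only the residual weights trained, agrees with the term $Te^T$ in Proposition 1.

**The $1/L$ scaling.** Chizat (2025) and Chaintron et al. (2026a,b) prove quantitative joint limits for two-layer blocks whose depth limit is an ODE. The last of these also groups layers, and proves a quasi-Lipschitz bound for the gradient under sub-Gaussian assumptions. Proposition 3 plays a similar role in the diffusive scaling, where the initial noise survives in the limit.

**Continuous training time.** Chizat et al. (2024) treat gradient flow for linear networks of fixed depth. Celentano et al. (2021) reach continuous time by comparison with finitely many discrete steps, for Lipschitz dynamics. We use the same idea, together with the log-Lipschitz stability argument of Osgood and Yudovich (1963). The decay of the loss in Corollary 2 is the usual tangent-kernel argument, which Proposition 3 makes available in this scaling.

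**Pathwise techniques.** Inequality (5) is the dyadic form of the argument of Young (1936). The induction in Lemma 6 follows Davie (2008), and Bayer et al. (2022) applied rough-path estimates to ResNets. Lemma 5 is Dudley's chaining, applied to martingales. Keeping only the large dyadic increments in Lemma 7 follows the adaptive approximation of Birman & Solomjak (1967).

**Summary.** The earlier width–depth limits cited here for training under the $L^{-1/2}$ scaling fix the number of steps. Theorem 1 gives a joint limit for nonlinear networks that is uniform in that number.
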